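# Hypotheses Testing: Forward Versus Backward Self-Exciting

Claude

*Autonomous unpublished manuscript*

Running title: Forward versus backward self-exciting

**Abstract.** A record of a stationary self-exciting (Hawkes) process is observed, and we have to decide whether it runs forward or backward in time. The two readings have the same law if and only if the kernel is rectangular. Every other kernel reveals the direction in the third cumulant. For bounded kernels with sufficiently fast decay we find the best asymptotic power of a test of direction, by one formula covering both weak excitation and high intensity. We construct a test which attains this power without knowing the kernel or the baseline. The exponential kernel is worked out in closed form.

## 1. Introduction

Consider the events $t_i$ of a stationary point process $X$ with intensity function

$$
S+\sum_{t_i<t}g(t-t_i),\qquad S>0,\quad g\ge0,\quad 0<\rho=\int_0^\infty g(t)\,dt<1. \tag{1}
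$$

This is the self-exciting process of Hawkes (1971). The model says that events come in groups, and also that earlier events produce later ones. A test against the Poisson process checks the first assertion. We ask when the second can be checked, that is, when $X$ can be told from its mirror image $\{-t_i\}$.

The question is suggested by Dachian and Kutoyants (2006), who found optimal tests of the Poisson hypothesis against kernels of order $T^{-1/2}$, where $T$ is the observation time. Up to boundary terms, their statistics do not change when the record is read backward. Their nonparametric problem also singles out one kernel as least favorable: the *rectangular* kernel, constant on an interval $(0,N]$ and zero elsewhere. We shall see that this is precisely the kernel for which no statistic can find the direction of time.

Cordi, Challet and Muni Toke (2018) observed in simulations that the forward and backward likelihoods are very close. Kresin, Tang, Baeumer and Wang (2026) studied the imaginary part of the bispectrum, which Hinich and Rothman (1998) had used to test reversibility of time series. They proved that it does not vanish identically for two classes of kernels. The first has regularly varying tail integrals of index $-\alpha$, $0<\alpha\le2$. The second consists of the nonincreasing, nonrectangular kernels with finite second moment. For the rectangular kernel they found a real bispectrum, which does not decide whether the process is reversible. They also computed the means of third-order contrasts. Neither work bounds the power of an arbitrary test.

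In the present paper we first settle reversibility for all kernels, with no condition on shape, tails or smoothness (Theorem 1). We then show that the difficulty of the testing problem is governed by $T\rho^4/S$, and we find the exact limiting power envelope (Theorem 2). For fixed $S$ the direction becomes visible at $\rho\asymp T^{-1/4}$, much later than the clustering. For a fixed kernel the observation time has to grow in proportion to $S$. Finally, we construct a single test which attains the envelope for every kernel of our class (Theorem 3).

## 2. Preliminaries

We put $g(t)=0$ for $t\le0$ and write

$$
\mu=\frac S{1-\rho},\qquad G(\lambda)=\int e^{i\lambda t}g(t)\,dt,\qquad r=\sum_{k\ge1}g^{*k},\qquad \check r(t)=r(-t).
$$

By Hawkes and Oakes (1974), $X$ is a union of independent clusters. Their roots form a Poisson process of intensity $S$, and each point $s$ has children according to a Poisson process of intensity $g(\cdot-s)$. Let $\mathcal C$ be a cluster with root $0$. Its size has the Borel law $e^{-n\rho}(n\rho)^{n-1}/n!$, $n\ge1$. The cumulant measures $\nu_k$ of $X$ are given by

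$$
\int f\,d\nu_k=S\int\mathbf E\sum_{y_1,\dots,y_k\in\mathcal C}f(x+y_1,\dots,x+y_k)\,dx \tag{2}
$$

(see Daley and Vere-Jones (2003), Section 6.3). In particular, the mean rate is $\mu$ and

$$
\int f\,d\nu_2=\mu\iint f(t,t+x)\,dt\,\gamma(dx),\qquad \gamma=(\delta_0+r)*(\delta_0+\check r)=\delta_0+c. \tag{3}
$$

Here $c$ is an even nonnegative function, and $\gamma$ has Fourier transform $|1-G|^{-2}$.

A function of $(t_1,t_2,t_3)$ which is invariant under common shifts is identified with its restriction to the plane $t_3=0$. Its norms, its Fourier transform and its integrals without a stated domain refer to this plane. Put $\lambda_3=-\lambda_1-\lambda_2$, $G_j=G(\lambda_j)$ and

$$
F=G_1G_2+G_1G_3+G_2G_3-2G_1G_2G_3,\qquad \Pi=(1-G_1)(1-G_2)(1-G_3).
$$

The *bispectrum* is the Fourier transform of the reduced measure $\nu_3$. For every process (1) it equals

$$
B(\lambda_1,\lambda_2)=\mu\,\frac{1-\overline F}{|\Pi|^2} \tag{4}
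$$

(Kresin et al. (2026), Theorem 2.2). The function $F$ is the Fourier transform of

$$
\Psi_g(t_1,t_2,t_3)=\sum_{i=1}^3\prod_{j\ne i}g(t_j-t_i)-2\int\prod_{j=1}^3g(t_j-x)\,dx. \tag{5}
$$

Define $\psi_g(t)=\Psi_g(t)-\Psi_g(-t)$ for three distinct points, and $\psi_g=0$ otherwise. Its Fourier transform is $2i\operatorname{Im}F$. If the points, taken in increasing order, have gaps $a$ and $b$, then

$$
\psi_g=g(a+b)\,[g(a)-g(b)]-2\int_0^\infty g(x)\,g(x+a+b)\,[g(x+a)-g(x+b)]\,dx. \tag{6}
$$

Introduce

$$
\Gamma\psi(t)=\int\psi(t+x)\,\gamma(dx_1)\gamma(dx_2)\gamma(dx_3),\qquad \langle\psi,\psi'\rangle=\int\psi\,\Gamma\psi'.
$$

The operator $\Gamma$ multiplies Fourier transforms by $|\Pi|^{-2}$. Hence (4) gives

$$
\text{the part of }\nu_3\text{ which is odd under }t\mapsto-t\text{ has density }\tfrac12\mu\,\Gamma\psi_g. \tag{7}
$$

For bounded $g$, the role of the Fisher information will be played by

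$$
J(g)=\frac16\langle\psi_g,\psi_g\rangle=\frac1{6\pi^2}\iint\frac{(\operatorname{Im}F)^2}{|\Pi|^2}\,d\lambda_1d\lambda_2. \tag{8}
$$

## 3. Reversible self-exciting processes

The process $X$ is *reversible* if the reversed process $\{-t_i\}$ has the same law. In this section we assume only (1).

**Theorem 1.** *The following statements are equivalent.*

*(a) For some $N>0$ we have $g=(\rho/N)\chi_{(0,N]}$ almost everywhere.*

*(b) The process $X$ is reversible.*

*(c) The reversed process is of the form (1), with some baseline and kernel.*

*(d) The bispectrum of $X$ is real.*

*Proof.* **(a) implies (b).** The clusters, regarded as finite sets $t_1<\dots<t_n$, form a Poisson process with intensity measure

$$
S\,e^{-n\rho}\prod_{j=2}^n\Big(\sum_{i<j}g(t_j-t_i)\Big)\,dt_1\cdots dt_n,\qquad n\ge1.
$$

It is enough to show that reflection preserves this measure. Let $m_j^-$ and $m_j^+$ be the numbers of points of the set in $(t_j-N,t_j)$ and in $(t_j,t_j+N)$. We have to prove that, almost everywhere,

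$$
\prod_{j=2}^nm_j^-=\prod_{j=1}^{n-1}m_j^+ .
$$

We may suppose that the $2n$ numbers $t_j$, $t_j+N$ are distinct. The step function $t\mapsto\#\{i:t_i\le t<t_i+N\}$ passes from $m_j^-$ to $m_j^-+1$ at $t_j$, and from $m_j^++1$ to $m_j^+$ at $t_j+N$. It starts and ends at zero, so it crosses each level equally often in both directions. Therefore the lists $(m_j^-)$ and $(m_j^+)$ are permutations of one another. Removing the entries $m_1^-=0$ and $m_n^+=0$ gives the identity.

**(b) implies (c), and (c) implies (d).** The first implication is immediate. For the second, the reversed process has the same $\mu$ and $\gamma$ as $X$. The function $-\ln|1-G|^2$ is the Fourier transform of $k(t)+k(-t)$, where $k=\sum_n g^{*n}/n$ vanishes on the negative half-line. Thus $\gamma$ determines $k$, and hence $G$. By (4) the reversed process has bispectrum $B$. By reflection it has bispectrum $\overline B$, so $B$ is real.

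**(d) implies (a).** By (4), the expression (6) vanishes for almost all $a,b>0$. Put

$$
H(t)=\int_t^\infty g,\qquad N=\sup\{t:H(t)>0\},\qquad D(a,b)=g(a+b)[g(a)-g(b)].
$$

*Step 1: $N$ is finite.* With $s=a+b$, the equation $\psi_g=0$ implies

$$
g(s)[g(a)-g(s-a)]\le2\int_0^\infty g(x)\,g(x+s)\,g(x+a)\,dx .
$$

Integrating over $0<a<A$ and $s>2A$, we get

$$
H(2A)\,[\rho-2H(A)]\le2H(2A)\int_0^\infty g(x)H(x)\,dx=\rho^2H(2A).
$$

If $N=\infty$, we divide by $H(2A)$ and let $A\to\infty$. This gives $\rho\le\rho^2$, contrary to (1).

*Step 2: $D$ vanishes when $a+b$ is close to $N$.* The equation $\psi_g=0$ can be rearranged as

$$
\Big[g(s)+2\int g(x)g(x+s)\,dx\Big][g(a)-g(b)]=2\int g(x)\,[D(x+a,b)+D(a,x+b)]\,dx .
$$

Since $g\ge0$, it follows that

$$
|D(a,b)|\le2\int g(x)\,\big(|D(x+a,b)|+|D(a,x+b)|\big)\,dx .
$$

On the region $a+b>N-\delta$ only $x<\delta$ contributes. So the integral $m$ of $|D|$ over this region, which is finite, satisfies $m\le4m\int_0^\delta g$. For small $\delta$ this forces $m=0$.

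*Step 3: if $D=0$ almost everywhere on $\{a+b>s_0\}$ for some $0\le s_0<N\le\infty$, then $g$ is rectangular.* Fix $s_1\in(s_0,N)$. Let $\mathcal S$ be the set of $s>s_1$ such that $g(a)=g(s-a)$ for almost all $a\in(0,s)$. It contains almost every $s>s_1$ with $g(s)>0$, so it has positive measure. For $s<s'$ in $\mathcal S$,

$$
g(a)=g(s-a)=g(a+s'-s)\quad\text{for almost all }a\in(0,s_1).
$$

By the Steinhaus theorem, the differences $s'-s$ include all sufficiently small positive numbers. Hence $g$ is almost everywhere constant on $(0,s_1)$. Letting $s_1\uparrow N$ and using integrability, we obtain (a). ∎

*Remark 1.* For the rectangular kernel, the number of events in $(t-N,t]$ is the content of an infinite-server queue with constant service time and state-dependent arrival rate (compare Daw and Pender (2022)). The balance of crossings used above is the familiar mechanism of reversibility for such queues; see Kelly (1979). The converse does need a restriction on $\rho$: for an exponential kernel of mass $3/2$, the expression (6) vanishes identically.

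## 4. Parametric alternative

Let $h$ be a fixed nonrectangular probability density on $(0,\infty)$ such that

$$
h(t)\le C\,q(t),\qquad q(t)=(1+|t|)^{-p},\qquad p>1. \tag{9}
$$

We take $g=\rho h$ and allow $\rho=\rho_T$ and $S=S_T$ to vary with $T\to\infty$, subject to

$$
0<\rho_T\le\bar\rho<1,\qquad S_T\ge\underline S>0. \tag{10}
$$

The index $T$ is usually omitted, and $C$ denotes constants independent of $T$. We observe the events on $[0,T]$ and test

$$
\begin{aligned}
\mathscr H_0&:\quad\text{the observed process is the reversal of (1)},\\
\mathscr H_1&:\quad\text{the observed process is (1)}.
\end{aligned}
$$

The reflection $t\mapsto T-t$ exchanges these hypotheses. In this section $h$, $\rho$ and $S$ are known. Let $\mathscr K_\varepsilon$ be the class of tests $\phi_T$ with $\mathbf E_0\phi_T\to\varepsilon\in(0,1)$, and let $\beta_T(\phi_T)=\mathbf E_1\phi_T$.

**Definition 1.** A test $\phi_T^*\in\mathscr K_\varepsilon$ is *asymptotically most powerful* if $\liminf\,[\beta_T(\phi_T^*)-\beta_T(\phi_T)]\ge0$ for all $\phi_T\in\mathscr K_\varepsilon$.

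Put $dY_t=dX_t-\mu\,dt$ and

$$
V_T(\psi)=\int_{[0,T]^3}\psi\,dY_{t_1}dY_{t_2}dY_{t_3},\qquad \Delta_T=\frac{V_T(\psi_g)}{6\mu^2},\qquad \sigma_T^2=\frac{T\,J(g)}{\mu}.
$$

The function $\rho^{-2}\psi_{\rho h}$ is affine in $\rho$. It is a nonzero element of $L^2$ for $0<\rho\le\bar\rho$ by Theorem 1, and for $\rho=0$ by Step 3 of its proof. Since $(1-\bar\rho)^3\le|\Pi|\le8$, we conclude that

$$
\sigma_T^2\asymp v_T,\qquad\text{where } v_T=T\rho^4/\mu .
$$

Below, $\zeta\sim\mathcal N(0,1)$ and $\mathbf P\{\zeta>z_\varepsilon\}=\varepsilon$.

**Theorem 2.** *Assume (9), (10) and $\sigma_T\to\sigma\in[0,\infty]$.*

*(i) If $0<\sigma<\infty$, then $\Delta_T$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mathscr H_0$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\mathscr H_1$. The test*

$$
\phi_T^*=\chi_{\{\Delta_T>\sigma_Tz_\varepsilon-\sigma_T^2/2\}}
$$

*belongs to $\mathscr K_\varepsilon$, and its power tends to $\mathbf P\{\zeta>z_\varepsilon-\sigma\}$.*

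*(ii) If $\sigma=\infty$, both error probabilities of the test $\chi_{\{\Delta_T>0\}}$ tend to zero.*

*(iii) Let $\sigma<\infty$, and suppose that*

$$
p>3\qquad\text{or}\qquad S_T\rho_T=o(T^{p-2}). \tag{11}
$$

*Then every $\phi_T\in\mathscr K_\varepsilon$ satisfies*

$$
\limsup_{T\to\infty}\beta_T(\phi_T)\le\mathbf P\{\zeta>z_\varepsilon-\sigma\}.
$$

*In particular, $\phi_T^*$ is asymptotically most powerful when $\sigma>0$.*

*Proof.* All moments are computed for the forward process. The likelihood on $[0,T]$ involves an unobserved past, so for (iii) we shall move the problem to a circle. We prepare the estimates for the interval and the circle together.

Among $k$ positive numbers with sum $t$, one is at least $t/k$. Together with $q*q\le Cq$, this gives

$$
g^{*k}\le Ck^{p+1}\rho^kq,\qquad r\le C\rho q,\qquad c\le C\rho q. \tag{12}
$$

Put $Q(t)=\sum_i\prod_{j\ne i}q(t_j-t_i)$. Call $\psi(t_1,t_2,t_3)$ *admissible with constant $M$* if it is symmetric, shift invariant, odd under $t\mapsto-t$, zero when two arguments coincide, and satisfies $|\psi|\le MQ$. By (6) and the monotonicity of $q$ on $[0,\infty)$, the function $\psi_g$ is admissible with constant $C\rho^2$.

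Let $0<L=o(T)$, $\ell=T+L$ and $\mathbb T=\mathbb R/\ell\mathbb Z$. Take the clusters of $X$ with roots in $(-L,T]$ and reduce all their points modulo $\ell$. This gives a stationary process $X^\circ$ on $\mathbb T$, whose cumulant measures are given by (2) with $x\in\mathbb T$. Write $dY^\circ=dX^\circ-\mu\,dt$ and

$$
g^\circ(t)=\sum_mg(t+m\ell),\qquad \psi^\circ(t)=\sum_{m_1,m_2}\psi(t_1+m_1\ell,t_2+m_2\ell,t_3).
$$

We reset $g^\circ(0)=0$, and $\psi^\circ=0$ when two arguments coincide on $\mathbb T$. The periodic sums $q^\circ$ and $Q^\circ$ are defined likewise, without resetting. They are uniformly bounded and converge pointwise to $q$ and $Q$. Let $V^\circ(\psi)=\int_{\mathbb T^3}\psi^\circ\,(dY^\circ)^{\otimes3}$.

By a *form* we mean an integral over $[0,T]^k$ in which each variable is integrated against either $dY$ or $dt$. Its kernel must be bounded in absolute value by a fixed finite sum of products $\prod q(t_i-t_j)$, each taken over the edges of a tree on $\{1,\dots,k\}$. Forms on $\mathbb T$ are defined in the same way with $Y^\circ$ and $q^\circ$.

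By the formula of Leonov and Shiryaev (1959), the cumulant of order $m$ of a form is a finite sum of the following terms. Take $m$ copies of the variables. Partition the $dY$-variables into blocks of size at least two, so that the blocks connect all the copies. Integrate the product of the kernels against $\nu_j$ on each block of size $j$, and against $dt$ in the other variables.

**Lemma 1.** *A term with $b$ blocks is $O(T\mu^b)$. It is $O(T\mu^b\rho)$ if, for one of the blocks, the integrand vanishes whenever all variables of that block coincide.*

*Proof.* By (2), a block of size $j$ has a location $x$, integrated against Lebesgue measure, and a shape $(y_1,\dots,y_j)$. The Borel law shows that all shapes have total mass $S\,\mathbf E|\mathcal C|^j\le C\mu$. The shapes whose entries are not all equal have mass $S\,\mathbf E(|\mathcal C|^j-|\mathcal C|)\le C\mu\rho$.

Fix the shapes and regard each $dt$-variable as one more location. The factors $q$ join the locations into a connected graph. Keep a spanning tree and bound the other factors by a constant. Integrating out the leaves one at a time costs $\int q$ for each. The last location contributes at most $\ell\le 2T$. ∎

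**Lemma 2.** *Uniformly over admissible $\psi$ with constant $M$,*

$$
\begin{aligned}
\mathbf E\,V_T(\psi)&=\tfrac12T\mu\,\big[\langle\psi,\psi_g\rangle+o(M\rho^2)\big],\\
\operatorname{Var}V_T(\psi)&=6T\mu^3\big[\langle\psi,\psi\rangle+o(M^2)+O(M^2\rho/\mu)\big],
\end{aligned}
$$

*and the cumulant of order $m\ge3$ is $O(M^mT\mu^{3m/2})$. The same holds for $V^\circ(\psi)$.*

*Proof.* The bound on higher cumulants follows from Lemma 1. Put $e(t)=(1+\min(t,T-t))^{1-p}$, so that $\int_0^Te(t)\,dt=o(T)$.

The cube $[0,T]^3$ is invariant under reflection and $\psi$ is odd. So by (7) the mean is $\frac12\mu\int_{[0,T]^3}\psi\,\Gamma\psi_g$, where $|\Gamma\psi_g|\le C\rho^2$. For fixed $t_3\in[0,T]$, the integral of $Q$ over $(t_1,t_2)\notin[0,T]^2$ is at most $Ce(t_3)$. This proves the first formula.

The variance involves six variables. In a partition with at most two blocks, some block contains two variables of the same copy. By Lemma 1 such terms are $O(M^2T\mu^2\rho)$. There remain fifteen pairings.

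In six of them, every pair joins the two copies. Each of these equals

$$
\mu^3\int_{[0,T]^3}\psi(t)\int\psi(t+x)\,\chi_{\{t+x\in[0,T]^3\}}\,\gamma^{\otimes3}(dx)\,dt .
$$

Dropping all restrictions except $t_3\in[0,T]$ gives $T\mu^3\langle\psi,\psi\rangle$. By (12) and the same tail estimate for $Q$, the error is at most $CM^2\mu^3\int_0^Te$.

Each of the other nine equals $\int_{[0,T]^2} k(t)k(s)\,\nu_2(dt,ds)$, where

$$
k(t)=\int_{[0,T]^2}\psi(t,s_1,s_2)\,\nu_2(ds_1,ds_2).
$$

Since $q(x)q(y)\le q(x+y)$, we have $Q(t,s_1,s_2)\le3q(s_i-t)$ for $i=1,2$. Thus the same integral over $\mathbb R^2$ converges absolutely. It is zero, because reflection about $t$ preserves $\nu_2$ and changes the sign of $\psi$. Estimating the integral over the complement of $[0,T]^2$, we get $|k(t)|\le CM\mu\,e(t)$. These nine terms are therefore $o(M^2T\mu^3)$.

On the circle, $k\equiv0$. After unfolding the periodic sums, the mean is $\frac12\ell\mu\int\psi^\circ\,\Gamma\psi_g$, and each of the six pairings is $\ell\mu^3\int\psi^\circ\,\Gamma\psi$. Almost everywhere $|\psi^\circ-\psi|\le M(Q^\circ-Q)$. Also, $\Gamma Q$ is bounded by its value at $\rho=\bar\rho$, which is integrable. Dominated convergence completes the proof. ∎

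We now prove (i) and (ii). By (10),

$$
\rho/\mu\le C\,(v_T/T)^{1/4}. \tag{13}
$$

If $\sigma<\infty$, Lemma 2 gives $\mathbf E\Delta_T\to\sigma^2/2$ and $\operatorname{Var}\Delta_T\to\sigma^2$, and the cumulants of order $m\ge3$ are $O(T^{1-m/2})$. The same is true of $\Delta^\circ=V^\circ(\psi_g)/(6\mu^2)$. Hence

$$
\Delta_T\Longrightarrow\mathcal N(\sigma^2/2,\sigma^2),\qquad\Delta^\circ\Longrightarrow\mathcal N(\sigma^2/2,\sigma^2). \tag{14}
$$

If $\sigma=\infty$, then $\mathbf E\Delta_T\sim\sigma_T^2/2$ and $\operatorname{Var}\Delta_T=O(\sigma_T^2)$. Reflection changes the sign of $\Delta_T$, so (i) and (ii) follow.

For (iii), it suffices to treat the second condition in (11). Indeed, if $p>3$ and $\sigma>0$, then $S=O(T)$ and that condition holds. If $p>3$ and $\sigma=0$, we lengthen the observation interval until $\sigma_T$ equals a prescribed $\sigma'>0$, apply the bound, and let $\sigma'\to0$.

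Choose $L=o(T)$ so that $S\rho\,TL^{1-p}\to0$. The processes $X$ and $X^\circ$ can differ on $[0,T]$ in only two ways. A cluster rooted before $-L$ may have a point in $[0,T]$, or a cluster rooted in $(-L,T]$ may have a point beyond $T+L$. The expected number of such points is at most

$$
2S\ell\int_L^\infty r(t)\,dt\le CS\rho\,TL^{1-p}\longrightarrow0 .
$$

The reflection $t\mapsto T-t$ acts on $\mathbb T$ and preserves $[0,T]$. So every test on $[0,T]$ is also a test between $X^\circ$ and its reflection, with the same size and power up to $o(1)$. It is enough to bound the power on the circle.

Densities of configurations on $\mathbb T$ are taken with respect to $\sum_n dt_1\cdots dt_n/n!$.

**Lemma 3.** *Let $\mathbf P^*$ be the probability law with density proportional to*

$$
j^*(t_1,\dots,t_n)=e^{-S\ell-n\rho}\prod_{i=1}^n\Big(S+\sum_{k\ne i}g^\circ(t_i-t_k)\Big).
$$

*The total variation distance between $\mathbf P^*$ and the law of $X^\circ$ is $O(\ell^{1-p})$.*

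*Proof.* Expand the product. In each term, every point either is a root, with weight $S$, or chooses a parent $t_k$, with weight $g^\circ(t_i-t_k)$. The choices without cycles are exactly the possible genealogies. Their sum is the density $j$ of $X^\circ$, so $j\le j^*$.

A general choice splits into a part without cycles and a set of further components. Each of these is a directed cycle of length $k\ge2$ with a tree attached to every point. Assign one factor $e^{-\rho}$ to each point. The integrated weight of all trees attached to a given point is then the probability that its progeny is finite, which is one. There are $(k-1)!$ directed cycles on $k$ labelled points. The exponential formula for labelled structures therefore gives

$$
\begin{aligned}
\ln\int j^*&=\sum_{k\ge2}\frac1k\int_{\mathbb T^k}g^\circ(t_2-t_1)\cdots g^\circ(t_1-t_k)\,dt\\
&=\sum_{k\ge2}\frac\ell k\sum_{m\ge1}g^{*k}(m\ell)\le C\ell^{1-p},
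\end{aligned}
$$

by (12). Since $j\le j^*$ and $\int j=1$, the lemma follows. ∎

Let $\check{\mathbf P}^*$ be the reflection of $\mathbf P^*$, and put

$$
\eta_t^-=\frac1\mu\int_{\mathbb T}g^\circ(t-s)\,dY_s^\circ,\qquad \eta_t^+=\frac1\mu\int_{\mathbb T}g^\circ(s-t)\,dY_s^\circ .
$$

The two laws have the same normalizing constant, and $S=\mu-\mu\rho$. So we have exactly

$$
\Lambda=\ln\frac{d\mathbf P^*}{d\check{\mathbf P}^*}=\int_{\mathbb T}\big[\ln(1+\eta_t^-)-\ln(1+\eta_t^+)\big]\,dX_t^\circ .
$$

**Lemma 4.** *If $v_T$ is bounded, then under the law of $X^\circ$ we have $\Lambda=\Delta^\circ+b_T+o_P(1)$, where the $b_T$ are bounded constants.*

*Proof.* Put

$$
A_k^\pm=\int(\eta^\pm)^k\,dY^\circ,\qquad I_k^\pm=\mu\int(\eta^\pm)^k\,dt,
$$

and $A_k=A_k^--A_k^+$, $I_k=I_k^--I_k^+$. Since $\eta^\pm\ge-\bar\rho$, Taylor's formula gives

$$
\Lambda=\sum_{k=1}^4\frac{(-1)^{k-1}}k(A_k+I_k)+R,\qquad |R|\le C\int\big(|\eta^-|^5+|\eta^+|^5\big)\,dX^\circ .
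$$

We have $A_1=I_1=0$ by Fubini's theorem and $I_2=0$ by Parseval's identity. Comparison with (5) shows that

$$
-\tfrac12A_2+\tfrac13I_3=\frac1{6\mu^2}\int_{\mathbb T^3}K\,(dY^\circ)^{\otimes3},
$$

where $K$ is symmetric, shift invariant, odd, and equal to $\psi_g^\circ$ off the diagonals. As $K(t,t,t)=0$, the diagonals contribute $3\iint K(t,t,s)\,dX_t^\circ\,dY_s^\circ$ to the integral. Now $K(t,t,s)$ is an odd function of $s-t$, so its integrals against $dX^\circ_t\,dX^\circ_s$ and against $dX^\circ_t\,ds$ both vanish. Thus $-\frac12A_2+\frac13I_3=\Delta^\circ$.

Let $\delta=\rho/\sqrt\mu$. Then $T\mu\delta^4=v_T$ and $\delta\to0$. The quantity $A_k^\pm$ is $C(\rho/\mu)^k$ times a form with $k+1$ differentials $dY^\circ$. The quantity $I_k^\pm$ is $C\mu(\rho/\mu)^k$ times a form with $k$ of them. By Lemma 1,

$$
\operatorname{Var}A_k^\pm\le CT\mu\delta^{2k}\to0\quad(k=3,4),\qquad \operatorname{Var}I_4^\pm\le Cv_T^2/T\to0,
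$$

and $|\mathbf EA_k^\pm|+|\mathbf EI_k^\pm|\le CT\mu\delta^k$ for even $k$.

In $\mathbf EA_3^\pm$, the block of the outer variable $t$ contains one of the inner variables, and $g^\circ(0)=0$. The second assertion of Lemma 1 therefore gives

$$
|\mathbf EA_3^\pm|\le CT(\rho/\mu)^3\mu^2\rho=Cv_T .
$$

Thus $\frac13A_3-\frac14(A_4+I_4)$ has a bounded mean $b_T$ and a variance tending to zero.

Finally, $\int(\eta^\pm)^k\,dX^\circ=A_k^\pm+I_k^\pm$. The Cauchy–Schwarz inequality, with the bounds for $k=4$ and $k=6$, gives $\mathbf E|R|\le CT\mu\delta^5=Cv_T\delta\to0$. ∎

Pass to a subsequence on which $b_T\to b$. By (14) and Lemmas 3 and 4, $\Lambda$ converges under $\mathbf P^*$ to a variable $\Lambda_\infty\sim\mathcal N(\sigma^2/2+b,\sigma^2)$. Reflection changes the sign of $\Lambda$, so $\Lambda$ is also tight under $\check{\mathbf P}^*$. The two sequences of laws are therefore mutually contiguous. Le Cam's first lemma (van der Vaart (1998), Lemma 6.4) gives $\mathbf Ee^{-\Lambda_\infty}=1$, that is, $b=0$.

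Hence the log-likelihood ratio converges to $\mathcal N(\pm\sigma^2/2,\sigma^2)$ under the two laws. The Neyman–Pearson lemma and Lemma 3 now yield (iii). ∎

*Remark 2.* Two special cases are worth stating. If $S$ is fixed and $\rho=uT^{-1/4}$, then (11) holds for $p>7/4$, and

$$
\sigma^2=\frac{u^4}S\int_0^\infty\!\!\int_0^\infty h(a+b)^2\,[h(a)-h(b)]^2\,da\,db .
$$

If $g$ is fixed, with any $\rho<1$, and $T/S\to u$, then $\sigma^2=u(1-\rho)J(g)$. In this regime a higher rate of events makes the direction harder to find. This agrees with the Gaussian limit at large baselines of Gao and Zhu (2018), since a centered real Gaussian process with stationary increments has reversible increments.

*Remark 3.* Under the conditions of (iii), the same proof shows that the least possible average of the two error probabilities tends to $\mathbf P\{\zeta>\sigma/2\}$. The sign of $\Delta_T$ attains it. The weighting in (8), a squared bispectrum divided by three spectra, is familiar from the estimation of weak non-Gaussianity (see, e.g., Babich (2005)).

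## 5. Nonparametric alternative

Now $h$, $\rho$ and $S$ are unknown under both hypotheses. For the Poisson hypothesis, the nonparametric test of Dachian and Kutoyants (2006) has smaller limiting power than the test built for a known kernel. Here there is no such loss. By the time the direction can be seen, the kernel can be estimated from pairs of events, and the distances within pairs do not depend on the direction.

Let $n=\lceil\ln T\rceil$. Denote by $\mathscr F_n$ the set of functions with values in $[0,n]$ which are constant on the cells $((i-1)/n,i/n]$, $1\le i\le n^2$, and zero elsewhere. Let $\hat\mu$ be the number of observed events divided by $T$, and put $d\hat Y_t=dX_t-\hat\mu\,dt$. Define

$$
\hat W(f)=\int f^2+\frac1{\hat\mu T}\iint_{[0,T]^2,\ s\ne t}w_f(t-s)\,d\hat Y_s\,d\hat Y_t,
$$

where $w_f(t)=\int f(x)f(x+t)\,dx-2f(t)$.

Let $\hat g$ minimize $\hat W$ on $\mathscr F_n$, with ties broken lexicographically. This is a version of the least squares estimator of Reynaud-Bouret and Schbath (2010), written in terms of the Wiener–Hopf equation used by Bacry and Muzy (2016). With $\psi_{\hat g}$ given by (6), put

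$$
\hat\Delta_T=\frac1{6\hat\mu^2}\int_{[0,T]^3}\psi_{\hat g}\,d\hat Y_{t_1}d\hat Y_{t_2}d\hat Y_{t_3},\qquad \hat\sigma_T^2=\frac{T\,J(\hat g)}{\hat\mu}.
$$

If $\hat\mu=0$ or $\int\hat g\ge1$, we set $\hat\Delta_T=\hat\sigma_T=0$. These statistics depend only on the observations.

**Theorem 3.** *Let $h$ be any nonrectangular density satisfying (9). Assume (10) and $\sigma_T\to\sigma>0$. If $\sigma<\infty$, the test*

$$
\hat\phi_T=\chi_{\{\hat\Delta_T>\hat\sigma_Tz_\varepsilon-\hat\sigma_T^2/2\}}
$$

*belongs to $\mathscr K_\varepsilon$, and*

$$
\beta_T(\hat\phi_T)\longrightarrow\mathbf P\{\zeta>z_\varepsilon-\sigma\}.
$$

*Under (11) it is thus asymptotically most powerful, even among tests which use the true $h$, $\rho$ and $S$. If $\sigma=\infty$, both error probabilities of $\chi_{\{\hat\Delta_T>0\}}$ tend to zero.*

*Proof.* Reflection leaves $\hat\mu$, $\hat W$, $\hat g$ and $\hat\sigma_T$ unchanged, and changes the sign of $\hat\Delta_T$. By Theorem 2 and its proof, it is enough to show that under $\mathscr H_1$

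$$
\hat\sigma_T^2=\sigma_T^2+o_P(v_T),\qquad \hat\Delta_T=\Delta_T+o_P(v_T). \tag{15}
$$

Since $v_T$ is bounded away from zero, we have $T^{-1/4}=O(\rho)$. By (3), $\kappa=\mu-\hat\mu$ is $O_P(\sqrt{\mu/T})$.

*Step 1: the deterministic minimizer.* Put $W(f)=\int f^2+\int w_f\,c$ and $\|f\|_\gamma^2=\int f\,(\gamma*f)$. The norms $\|\cdot\|_\gamma$ and $\|\cdot\|_2$ are equivalent, uniformly in $T$. By (3), $(\delta_0-g)*\gamma=\delta_0+\check r$, so $c=\gamma*g$ on $(0,\infty)$. Hence

$$
W(f)=\|f\|_\gamma^2-2\int fc=\|f-g\|_\gamma^2-\|g\|_\gamma^2 .
$$

Let $f_T$ minimize $W$ on the convex set $\mathscr F_n$. Comparing $f_T$ with the function formed by the cell averages of $g$, we get $\|f_T-g\|_2=o(\rho)$.

If $f_T>0$ on a cell $I$, its value there can be decreased within $\mathscr F_n$. Minimality then gives $\int_I\gamma*f_T\le\int_Ic$. As $\gamma*f_T\ge f_T$, (12) implies $f_T\le C\rho q$. Together with the $L^2$ convergence, this yields

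$$
f_T\le C\rho q,\qquad\|f_T-g\|_1+\|f_T-g\|_2=o(\rho). \tag{16}
$$

*Step 2: the random minimizer.* The function $w_f$ is a polynomial of degree two in the $n^2$ values of $f$. Each coefficient $w$ is bounded by an absolute constant and vanishes outside $[-n,n]$, so $|w|\le Cn^pq$. Substituting $d\hat Y=dY+\kappa\,dt$, write

$$
\iint_{s\ne t}w(t-s)\,d\hat Y_s\,d\hat Y_t=U_2+\kappa U_1+\kappa^2U_0,
$$

where $U_k$ contains $k$ differentials $dY$. We have

$$
\mathbf EU_2=\mu T\Big[\int wc+O(n/T)\Big],\qquad \mathbf EU_1=0,\qquad U_0=O(nT).
$$

Lemma 1 gives $\operatorname{Var}U_k\le n^CT\mu^k$. Summing these bounds over the $O(n^4)$ coefficients, we find that $\hat W-W$ is Lipschitz on $\mathscr F_n$ in the $L^2$ norm, with constant $O_P(n^CT^{-1/2})$.

Since $f_T$ is the projection of $g$ on a convex set,

$$
\|\hat g-f_T\|_\gamma^2\le W(\hat g)-W(f_T)\le(W-\hat W)(\hat g)-(W-\hat W)(f_T).
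$$

For step functions on our cells, $\|f\|_\infty\le\sqrt n\,\|f\|_2$. Therefore

$$
\|\hat g-f_T\|_\infty=O_P(n^CT^{-1/2})=\rho\,O_P(n^CT^{-1/4}). \tag{17}
$$

By (16) and (17), $\hat g-g$ is $o_P(\rho)$ in $L^1$ and $L^2$. In particular, $\int\hat g<1$ with probability tending to one. The Fourier transform of $\hat g-g$ is $o_P(\rho)$ in $L^\infty$ and $L^2$. So replacing $g$ by $\hat g$ changes $\Pi$ by $o_P(1)$ uniformly, and changes $F$ by $o_P(\rho^2)$ in $L^2(\mathbb R^2)$. By (8), $J(\hat g)=J(g)+o_P(\rho^4)$. This is the first relation in (15).

*Step 3: the cubic statistic.* Let $\hat V_T$ denote $V_T$ with $\hat Y$ in place of $Y$. We pass from $V_T(\psi_g)$ to $\hat V_T(\psi_{\hat g})$ by three substitutions.

First, we replace $g$ by $f_T$. By (5) and (16), $\psi=\psi_{f_T}-\psi_g$ is admissible with constant $C\rho^2$, and $\|\psi\|_1=o(\rho^2)$. Hence $\langle\psi,\psi\rangle$ and $\langle\psi,\psi_g\rangle$ are $o(\rho^4)$. By Lemma 2 and (13), $\mu^{-2}V_T(\psi)$ has mean $o(v_T)$ and variance $o(v_T)+O(v_T^{5/4}T^{-1/4})$. It is therefore $o_P(v_T)$.

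Second, we replace $Y$ by $\hat Y$. For a deterministic admissible $\psi$ with constant $M$,

$$
\hat V_T(\psi)-V_T(\psi)=3\kappa U_2'+3\kappa^2U_1'+\kappa^3U_0',
$$

where $U'_k$ is the integral of $\psi$ with $k$ differentials $dY$ and the others $dt$. By reflection, $U'_0=0$ and $\mathbf EU'_2=0$. Also $\mathbf EU'_1=0$, and $\operatorname{Var}U'_k\le CM^2T\mu^k$ by Lemma 1. Thus the difference is $O_P(M\mu^{3/2})$. For $\psi=\psi_{f_T}$, division by $\mu^2$ leaves $O_P(\sqrt{v_T/T})=o_P(v_T)$.

Third, we replace $f_T$ by $\hat g$. The function $\psi_f$ is a polynomial in the values of $f$, with $O(n^6)$ monomials of degrees two and three. Its coefficients are deterministic admissible functions with constant $n^C$. Summing the second-moment bounds above and those of Lemma 2, we see that the maximum of $|\hat V_T|$ over these coefficients is

$$
O_P\Big(n^C\big(T\mu\rho^2+\sqrt{T\mu^3}\big)\Big)=O_P(n^CT\mu\rho^2).
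$$

By (16) and (17), the values of the monomials at $\hat g$ and at $f_T$ differ by $\rho^2O_P(n^CT^{-1/4})$, uniformly. Consequently

$$
\mu^{-2}\big[\hat V_T(\psi_{\hat g})-\hat V_T(\psi_{f_T})\big]=v_T\,O_P(n^CT^{-1/4})=o_P(v_T).
$$

Finally, $\hat\mu/\mu\to1$ in probability and $\Delta_T=O_P(v_T)$. This gives the second relation in (15). ∎

## 6. Numerical example

Take $g(t)=(\rho/\tau)\,e^{-t/\tau}$, first with $\tau=1$. In terms of the gaps, put $D_k=e^{-k(a+b)}(e^{-ka}-e^{-kb})$. Formula (6) gives $\psi_g=\frac13\rho^2(3-2\rho)D_1$. The Fourier transform of $D_k$ is

$$
\frac{-6ik\,\lambda_1\lambda_2\lambda_3}{\prod_j(k^2+\lambda_j^2)},
$$

so $\Gamma D_1=D_k/k$ with $k=1-\rho$. Moreover,

$$
\int_0^\infty\!\!\int_0^\infty D_1D_k\,da\,db=\frac k{(1+k)^2(2+k)(1+2k)} .
$$

The six orderings of three points cancel the factor $1/6$ in (8). Restoring the time scale, we obtain

$$
J(g)=\frac{\rho^4\,(3-2\rho)}{9\,\tau^2\,(2-\rho)^2\,(3-\rho)} .
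$$

Both limiting error probabilities equal $0.05$ when $\sigma^2=4z_{0.05}^2\approx10.82$. Let $m=\mu\tau$ be the mean number of events per decay time. The required expected number of events $\mu T$ is then as follows.

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\mu T/m^2$ | $3.6\cdot10^6$ | $3.9\cdot10^4$ | $4.4\cdot10^3$ | $990$ | $310$ |

For instance, with $\rho=1/2$ and ten events per decay time, about $440{,}000$ events are needed. These values come from the limit formula, not from simulations, and are meant for small $\rho/m$. In that range, the weak time asymmetry seen by Cordi et al. (2018) limits every test.

## 7. Discussions

The two kernels simulated by Dachian and Kutoyants (2006) both turn out to be exceptional. Petrillo (2026) showed that the exponential kernel is the only nonzero continuous kernel for which (1) is a Cox process. By Theorem 1, the rectangular kernel is the only one for which (1) is reversible.

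Several cases remain open. Our tests have the stated limiting power for all $p>1$, but their optimality is proved only under (11). Theorem 3 holds for each fixed shape $h$, and makes no claim about shapes which approach a rectangle as $T\to\infty$. The limits $\rho\to1$ and $S\to0$ are excluded by (10). It would also be interesting to find the power envelope when the basic hypothesis is a wide class of reversible cluster processes.
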